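\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lemapp}{Lemma}
\renewcommand{\thelemapp}{A.\arabic{lemapp}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{A Short Derivation of the Local Limits of Tests for Stationary Coefficient Randomness in Predictive Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the main theorem of \citet{nishi}, which describes the Wald and LM statistics under local alternatives with a stationary random coefficient. The difficulty lies in sums whose integrator is not a martingale. One summation by parts makes the predictor the integrator, and this handles the leading terms and the remainders of both statistics at once. No convergence theorem for stochastic integrals is imported, and the stronger mixing and moment conditions originally imposed for the LM test are not needed. The argument also shows that a factor of 2 is missing from one term of the original LM limit. We prove the corrected formula and show that the correction is necessary.
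\end{abstract}

\section{Introduction}

When returns are regressed on a persistent predictor, the power of a test for coefficient constancy depends on how the coefficient moves. \citet{georgiev} study the LM test of \citet{nyblom} against persistent movements. \citet{nishi} turns to stationary movements and compares that test with a Wald test computed from squared residuals. His main result, Theorem 1, gives the limit of the Wald statistic when the coefficient has standard deviation of order $T^{-3/4}$, and the limit of the LM statistic when the order is $T^{-1/2}$.

Both limits involve sums in which a polynomial of the lagged predictor multiplies a serially correlated variable. Such sums are usually treated by decomposing the correlated variable into a martingale difference and a remainder; see \citet{hansen}, \citet{ibragimov} and \citet{linwang}. The original proof, the only one we know of, imports Theorem 2.1 of \citet{hansen} and Theorem 3.1 of \citet{liang}, and it strengthens the assumptions in order to apply the latter. Three lemmas then treat the slope estimator, the Wald components and the LM components in turn, with a term-by-term expansion of the fourth power of the residual.

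In this note, we use the fact that the \emph{predictor} is already a martingale plus a smooth drift. After summation by parts, the correlated variable enters only through its partial sums and through a sample average. The functional central limit theorem (FCLT) covers the former and a law of large numbers covers the latter, so nothing has to be decomposed. This gives a single lemma for every weighted sum in the problem. The rest is least squares algebra, in which the triangle inequality replaces the fourth-power expansion.

The ingredients are classical. The form of the limit in our key lemma is known from the works just cited. Removing an inconvenient integrator by integration by parts is a device used by \citet{phillipsa} for the unit root sample covariance and by \citet{kurtz} for Wong--Zakai corrections. Our auxiliary lemma is a special case of Theorem 2.2 of \citet{kurtz}, and we prove it by a grid argument in the manner of \citet{chanwei}. What we add is the observation that these devices suffice for the whole theorem, under its weaker set of assumptions, together with a correction to the LM limit.

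Section 2 sets out the model and states the results, and Section 3 concludes. Appendix A contains the proof of the theorem. Appendix B, which that proof does not use, shows that the uncorrected LM formula is false.

\section{Local Limits under an $\mathrm{I}(0)$ Random Coefficient}

\subsection{Model and assumptions}

Following \citet{nishi}, let
\begin{equation}
y_t=(\beta+\omega_\beta s_{\beta,t})x_{t-1}+\varepsilon_{y,t},\qquad
x_t=(1+c_x/T)x_{t-1}+\varepsilon_{x,t},\qquad t=1,\dots,T, \label{model}
\end{equation}
with $x_0=0$. The components of $e_t\coloneqq(\varepsilon_{x,t},\varepsilon_{y,t},s_{\beta,t})'$ have mean zero and variances $\sigma_x^2$, $\sigma_y^2$ and $1$. Put $\eta_t\coloneqq\varepsilon_{y,t}^2-\sigma_y^2$. We need the following part of his Assumption 1.

\begin{asm}\label{asm}
For some $r>2$, $\delta>0$ and $C<\infty$:
\begin{itemize}
\item[(i)] $e_t$ is stationary, with strong mixing coefficients $\alpha(k)\le Ck^{-r/(r-2)}$;
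\item[(ii)] $\E|e_t|^{4(r-1)+\delta}\le C$;
\item[(iii)] $e_t$ is adapted to a filtration $\mathcal F_t$ for which $\varepsilon_{x,t}$, $\varepsilon_{y,t}$ and $\eta_t$ are martingale differences.
\end{itemize}
\end{asm}

Write $\sigma_\eta^2\coloneqq\E[\eta_t^2]$, $\sigma_{y\beta}\coloneqq\E[\varepsilon_{y,t}s_{\beta,t}]$ and $\Lambda_{x\beta}\coloneqq\sum_{i\ge1}\E[\varepsilon_{x,1}s_{\beta,1+i}]$, and let $\sigma_{\beta,lr}^2$ be the long-run variance of $s_{\beta,t}$. Let $(\sigma_xW_x,\sigma_yW_y,\sigma_\eta W_\eta,\sigma_{\beta,lr}W_{\beta,lr})'$ be a Brownian motion whose covariance matrix is the long-run covariance matrix $\Omega$ of $(\varepsilon_{x,t},\varepsilon_{y,t},\eta_t,s_{\beta,t})'$. The four scale parameters are positive, as the original normalizations require. Let $J_x$ solve $dJ_x=c_xJ_x\,d\tau+dW_x$ with $J_x(0)=0$. Integrals written without a differential are Lebesgue integrals.

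\begin{rem}
The theorem sets $\sigma_{y\beta}/\sigma_y=mT^{-1/4}$, so the law of $e_t$ must vary with $T$ when $m\ne0$. We allow this explicitly. The constants in Assumption \ref{asm} are the same for all $T$, and $\Omega$ and $\Lambda_{x\beta}$ are either fixed or convergent. A parameter and its limit are denoted by the same symbol.
\end{rem}

\subsection{The two statistics and their asymptotic distributions}

Let $z_t(\beta)\coloneqq y_t-\beta x_{t-1}$ and $\hat\beta\coloneqq\sum x_{t-1}y_t/\sum x_{t-1}^2$, where unmarked sums run over $t=1,\dots,T$. Regress $z_t^2(\hat\beta)$ on $(1,x_{t-1},x_{t-1}^2)$, and let $\hat\sigma_\xi^2$ be the mean squared residual. If $R_t$ denotes $(x_{t-1},x_{t-1}^2)'$ minus its sample mean, the Wald statistic for the two slopes is
\begin{equation}
\mathrm W_T(\hat\beta)\coloneqq\hat\sigma_\xi^{-2}\Bigl(\sum R_tz_t^2(\hat\beta)\Bigr)'\Bigl(\sum R_tR_t'\Bigr)^{-1}\Bigl(\sum R_tz_t^2(\hat\beta)\Bigr). \label{wald}
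\end{equation}
With $\hat\sigma_T^2\coloneqq T^{-1}\sum z_t^2(\hat\beta)$, the LM statistic is
\[
\mathrm{LM}_T\coloneqq\frac{\sum_{n=1}^T\bigl(\sum_{t\le n}x_{t-1}z_t(\hat\beta)\bigr)^2}{T\hat\sigma_T^2\sum x_{t-1}^2}.
\]

For the Wald limit, define
\[
\tilde J\coloneqq\begin{pmatrix}J_x-\int_0^1J_x\\[2pt] J_x^2-\int_0^1J_x^2\end{pmatrix},\qquad
\Gamma\coloneqq\int_0^1\tilde J\tilde J',\qquad
\zeta\coloneqq\int_0^1\tilde J\,dW_\eta,\qquad
\mu\coloneqq\frac{\sigma_x}{\sigma_\eta}\begin{pmatrix}2gm\sigma_y\\ g^2\sigma_x\end{pmatrix}.
\]
For the LM limit, put $\lambda\coloneqq\Lambda_{x\beta}/(\sigma_x\sigma_{\beta,lr})$ and, for $k=1,2$,
\begin{align*}
A(\tau)&\coloneqq W_y(\tau)-\frac{\int_0^1J_x\,dW_y}{\int_0^1J_x^2}\int_0^\tau J_x,\\
B_k(\tau)&\coloneqq\int_0^\tau J_x\,dW_{\beta,lr}+k\lambda\tau-\frac{\int_0^1J_x^2\,dW_{\beta,lr}+2\lambda\int_0^1J_x}{\int_0^1J_x^2}\int_0^\tau J_x,\\
L_k&\coloneqq\frac{\int_0^1\bigl[\int_0^\tau J_x\,dA+g(\sigma_x\sigma_{\beta,lr}/\sigma_y)\int_0^\tau J_x\,dB_k\bigr]^2d\tau}{\bigl(1+g^2(\sigma_x^2/\sigma_y^2)\int_0^1J_x^2\bigr)\int_0^1J_x^2}.
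\end{align*}

\begin{thm}\label{thm}
Let \eqref{model} and Assumption \ref{asm} hold, with $\sigma_{y\beta}/\sigma_y=mT^{-1/4}$.
\begin{itemize}
\item[(i)] If $\omega_\beta=gT^{-3/4}$, then $\mathrm W_T(\hat\beta)\Rightarrow(\zeta+\Gamma\mu)'\Gamma^{-1}(\zeta+\Gamma\mu)$.
\item[(ii)] If $\omega_\beta=gT^{-1/2}$, then $\mathrm{LM}_T\Rightarrow L_2$.
\end{itemize}
\end{thm}

Part (i) is Theorem 1(i) of \citet{nishi} in matrix notation. Part (ii) differs from his Theorem 1(ii) in two respects. First, he assumes $2<r<2.4$ and moments of order $3r$. Since $3r=4(r-1)+(4-r)$, this is a special case of Assumption \ref{asm}.

Second, he states the limit as $L_1$. The two formulas coincide when $g\Lambda_{x\beta}=0$, and in particular under the null. In general, only $L_2$ is correct.

\begin{prop}\label{prop}
There is a model of the form \eqref{model}, with Gaussian $1$-dependent $e_t$, that satisfies all the hypotheses of Theorem 1(ii) of \citet{nishi} and in which $\mathrm{LM}_T$ does not converge in distribution to $L_1$.
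\end{prop}

\begin{rem}
The normal equation $\sum x_{t-1}z_t(\hat\beta)=0$ offers a quick check: the limiting score must vanish at $\tau=1$. Indeed $\int_0^1J_x\,dA=\int_0^1J_x\,dB_2=0$, whereas $\int_0^1J_x\,dB_1=-\lambda\int_0^1J_x$. The original proof finds the limit of the partial sums of the residuals and then integrates the predictor against it by the continuous mapping theorem (CMT). Integration is not continuous in this sense, and one copy of $\lambda\int_0^\tau J_x$ is lost at that step.
\end{rem}

\section{Conclusion}

We derived both local limits in the main theorem of \citet{nishi} from one summation by parts and under one set of assumptions. The correction to the LM limit matters only when past innovations of the predictor are correlated with the random coefficient. It leaves unchanged the null distributions and the rates $T^{-3/4}$ and $T^{-1/2}$ on which his comparison of the tests rests.

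\section*{Appendix A: Proof of the Main Result}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We start from the FCLT and the law of large numbers for mixing variables, as the original proof does. The FCLT is used in the following form \citep[a special case of][]{dejong}. Consider a row-wise stationary array of centered random vectors with bounded $q$th moments, $q>2$, and mixing coefficients $O(k^{-a})$ uniformly in $T$, where $a>q/(q-2)$. If the long-run covariance matrices converge, then the partial sum process, divided by $\sqrt T$, converges weakly to a Brownian motion with the limiting covariance matrix.\footnote{A singular limit is allowed: add $\epsilon$ times an independent i.i.d.\ standard normal sequence and let $\epsilon\to0$.} Under the same moment and mixing conditions, the long-run covariance matrices are bounded, because covariances at lag $k$ are $O(\alpha(k)^{1-2/q})$ \citep{davydov}.

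Let $\mathcal U$ consist of the nine monomials of degree one or two in $e_t$, each minus its mean. They meet these conditions with $q=2(r-1)+\delta/2$, since $q>r$. It suffices to prove the theorem along a further subsequence of any given subsequence. We may therefore assume that their long-run covariance matrix converges, and likewise the moments of $e_t$ up to order four. Then, jointly over $u\in\mathcal U$,
\begin{equation}
U_n\coloneqq T^{-1/2}\sum_{t\le n}u_t\Rightarrow U(\tau),\qquad X_n\coloneqq T^{-1/2}x_n\Rightarrow X(\tau)\coloneqq\sigma_xJ_x(\tau), \label{fclt}
\end{equation}
where the $U$'s form a vector Brownian motion, and the second limit follows from the first by the CMT \citep{phillipsb}. Here and below $n=\fl{T\tau}$, and convergence is that of processes in $\tau\in[0,1]$, jointly with \eqref{fclt}. Every limit is continuous and is a function of the $U$'s, so any finitely many such statements hold jointly.

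For a polynomial $a_t$ in $e_t$ of degree at most four, we also have
\begin{equation}
\max_{n\le T}\Bigl|T^{-1}\sum_{t\le n}(a_t-\E a_t)\Bigr|\stackrel{p}{\to}0. \label{lln}
\end{equation}
Indeed, $a_t$ is uniformly integrable, so truncation reduces the claim to bounded variables. For these, each normalized sum has variance $O(T^{-1})$ because $\alpha(k)$ is summable, and the increments are $O(T^{-1})$, which gives uniformity in $n$.

The first lemma concerns integrators that are martingales up to a term of bounded variation.

\begin{lemapp}\label{lem:grid}
Let $H_t$ and $Y_t$ be $\mathcal F_t$-adapted, with $(H_n,Y_n)\Rightarrow(H,Y)$, where $H$ is a continuous adapted process and $Y$ a continuous semimartingale in the filtration of the $U$'s. Suppose $Y_t=M_t+V_t$, where $M_t$ is an $\mathcal F_t$-martingale, $\E M_T^2=O(1)$ and $\sum|\Delta V_t|=O_p(1)$. Then $\sum_{t\le n}H_{t-1}\Delta Y_t\Rightarrow\int_0^\tau H\,dY$.
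\end{lemapp}

\begin{proof}
Let $H^k_t$ be the value of the sequence $H$ at the last grid point $\fl{Tj/k}$ not exceeding $t$. By the CMT, $\sum_{t\le n}H^k_{t-1}\Delta Y_t$ converges weakly to the left-point Riemann sum for $\int_0^\tau H\,dY$ on the grid $\{j/k\}$. As $k\to\infty$, that sum tends to the integral uniformly in probability.

Fix $\epsilon>0$ and let $D_t$ be $H_t-H_t^k$ truncated at $\pm\epsilon$. Since the limit $H$ is continuous, the probability that any truncation occurs vanishes as $T\to\infty$ and then $k\to\infty$. Moreover, $\sum|D_{t-1}\Delta V_t|\le\epsilon\sum|\Delta V_t|$, and Doob's inequality gives $\E\max_n(\sum_{t\le n}D_{t-1}\Delta M_t)^2\le4\epsilon^2\E M_T^2$. As $\epsilon$ is arbitrary, the error from replacing $H_t$ by $H_t^k$ vanishes uniformly in probability in this double limit. The claim follows \citep[Theorem 3.2]{billingsley}.
\end{proof}

The next lemma is the key step.

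\begin{lemapp}\label{lem:parts}
For $u\in\mathcal U$, let $\Lambda_u\coloneqq\lim_T\sum_{i\ge1}\E[\varepsilon_{x,1}u_{1+i}]$. For every polynomial $f$,
\[
T^{-1/2}\sum_{t\le n}f(X_{t-1})u_t\Rightarrow\int_0^\tau f(X)\,dU+\Lambda_u\int_0^\tau f'(X).
\]
In particular, the left side is $O_p(1)$.
\end{lemapp}

\begin{proof}
Summation by parts gives $\sum_{t\le n}f(X_{t-1})\Delta U_t=f(X_n)U_n-\sum_{t\le n}U_t\Delta f(X_t)$. By Taylor's formula, with $X_t^*$ between $X_{t-1}$ and $X_t$, this equals
\begin{equation}
f(X_n)U_n-\sum_{t\le n}U_{t-1}f'(X_{t-1})\Delta X_t-\frac12\sum_{t\le n}U_tf''(X_t^*)(\Delta X_t)^2-\sum_{t\le n}f'(X_{t-1})\Delta X_t\Delta U_t. \label{parts}
\end{equation}
Now $\Delta X_t=T^{-1/2}\varepsilon_{x,t}+c_xX_{t-1}/T$, and the last term is $O_p(T^{-1})$ uniformly in $t$. With $\kappa\coloneqq\lim_T\E[\varepsilon_{x,t}u_t]$, it follows from \eqref{lln} that
\[
\sum_{t\le n}(\Delta X_t)^2\Rightarrow\sigma_x^2\tau,\qquad\sum_{t\le n}\Delta X_t\Delta U_t\Rightarrow\kappa\tau.
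\]
Both processes have total variation $O_p(1)$, the second by the Cauchy--Schwarz inequality. So they and $X_n$ are admissible integrators in Lemma \ref{lem:grid}. Also, $U_tf''(X_t^*)=U_{t-1}f''(X_{t-1})+o_p(1)$ uniformly in $t$, because the limits in \eqref{fclt} are continuous. Hence \eqref{parts} converges weakly to
\[
f(X(\tau))U(\tau)-\int_0^\tau Uf'(X)\,dX-\frac{\sigma_x^2}{2}\int_0^\tau Uf''(X)-\kappa\int_0^\tau f'(X).
\]
By It\^o's formula, the first three terms add up to $\int_0^\tau f(X)\,dU+\int_0^\tau f'(X)\,d\langle X,U\rangle$. Finally, $\langle X,U\rangle_\tau=(\kappa+\Lambda_u)\tau$: in the long-run covariance $\sum_{i\in\mathbb Z}\E[\varepsilon_{x,1}u_{1+i}]$, the terms with $i<0$ vanish because $\varepsilon_{x,t}$ is a martingale difference.
\end{proof}

Note that $\Lambda_u=0$ for $u=\varepsilon_y$ and $u=\eta$, while $\Lambda_u=\Lambda_{x\beta}$ for $u=s_\beta$.

\begin{proof}[Proof of Theorem \ref{thm}]
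Write $\|a\|^2\coloneqq T^{-1}\sum a_t^2$ and $w\coloneqq\sqrt T\omega_\beta$, so that $z_t(\beta)=\varepsilon_{y,t}+wX_{t-1}s_{\beta,t}$. Put
\[
N_n\coloneqq T^{-1/2}\sum_{t\le n}X_{t-1}z_t(\beta),\qquad G_n\coloneqq T^{-1}\sum_{t\le n}X_{t-1}^2\Rightarrow G(\tau)\coloneqq\sigma_x^2\int_0^\tau J_x^2 .
\]
In both parts $w$ is bounded, and $G(1)>0$ almost surely. Lemma \ref{lem:parts} therefore gives
\begin{equation}
b\coloneqq T(\hat\beta-\beta)=N_T/G_T=O_p(1),\qquad z_t(\hat\beta)=z_t(\beta)-T^{-1/2}bX_{t-1}. \label{resid}
\end{equation}

(i) Here $w=gT^{-1/4}$. Squaring the residual in \eqref{resid} yields
\begin{equation}
z_t^2(\hat\beta)=\sigma_y^2+T^{-1/2}\bigl(2gm\sigma_yX_{t-1}+g^2X_{t-1}^2\bigr)+\eta_t+\rho_t, \label{square}
\end{equation}
where
\begin{align*}
\rho_t\coloneqq{}&2wX_{t-1}(s_{\beta,t}\varepsilon_{y,t}-\sigma_{y\beta})+w^2X_{t-1}^2(s_{\beta,t}^2-1)\\
&-2T^{-1/2}bX_{t-1}\varepsilon_{y,t}-2T^{-1/2}bwX_{t-1}^2s_{\beta,t}+T^{-1}b^2X_{t-1}^2.
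\end{align*}
Each of the first four terms is the product of an $O_p(T^{-1/4})$ factor free of $t$, a power of $X_{t-1}$ and a member of $\mathcal U$. The last term is $O_p(T^{-1})$ uniformly in $t$. By Lemma \ref{lem:parts}, and because $\max_t|X_t|$ and $\|u\|$ are $O_p(1)$,
\begin{equation}
T^{-1/2}\sum X_{t-1}^j\rho_t=o_p(1)\quad(j=0,1,2),\qquad\|\rho\|=o_p(1). \label{small}
\end{equation}

Rescaling the regressors does not change \eqref{wald}, so let $R_t$ be the demeaned version of $(X_{t-1}/\sigma_x,X_{t-1}^2/\sigma_x^2)'$. Then $\Gamma_T\coloneqq T^{-1}\sum R_tR_t'\Rightarrow\Gamma$ by the CMT, and $\zeta_T\coloneqq T^{-1/2}\sum R_t\eta_t\Rightarrow\zeta$ by Lemma \ref{lem:parts}. The matrix $\Gamma$ is almost surely invertible, since a continuous nonconstant path cannot stay in the zero set of a nonzero polynomial. The expression in parentheses in \eqref{square} equals $\sigma_\eta R_t'\mu$ plus a term free of $t$. Hence, by \eqref{small},
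\[
T^{-1/2}\sum R_tz_t^2(\hat\beta)=\zeta_T+\sigma_\eta\Gamma_T\mu+o_p(1)\Rightarrow\sigma_\eta(\zeta+\Gamma\mu),
\]
where the limit $\zeta$ of $\zeta_T$ above is in units of $\sigma_\eta$; that is, $\zeta_T/\sigma_\eta\Rightarrow\zeta$, since $U=\sigma_\eta W_\eta$ for $u=\eta$.

It remains to show $\hat\sigma_\xi\stackrel{p}{\to}\sigma_\eta$. Let $P$ project onto the orthogonal complement of the regressors $(1,x_{t-1},x_{t-1}^2)$. By \eqref{square}, $\hat\sigma_\xi=\|P(\eta+\rho)\|$, which differs from $\|P\eta\|$ by at most $\|\rho\|=o_p(1)$. By \eqref{lln},
\[
\|P\eta\|^2=\|\eta\|^2-\Bigl(T^{-1}\sum\eta_t\Bigr)^2-T^{-1}\zeta_T'\Gamma_T^{-1}\zeta_T\stackrel{p}{\to}\sigma_\eta^2 .
\]
Substituting these limits into \eqref{wald} proves (i).

(ii) Here $w=g$. By \eqref{resid},
\begin{equation}
\mathrm{LM}_T=\frac{T^{-1}\sum_{n=1}^T(N_n-G_nN_T/G_T)^2}{\hat\sigma_T^2\,G_T}. \label{lm}
\end{equation}
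Apply Lemma \ref{lem:parts} with $(f(x),u)=(x,\varepsilon_y)$ and $(x^2,s_\beta)$. This gives
\[
N_n\Rightarrow N(\tau)\coloneqq\sigma_x\sigma_y\int_0^\tau J_x\,dW_y+g\sigma_x^2\sigma_{\beta,lr}\Bigl(\int_0^\tau J_x^2\,dW_{\beta,lr}+2\lambda\int_0^\tau J_x\Bigr),
\]
and the definitions of $A$ and $B_2$ show that
\[
N(\tau)-\frac{G(\tau)}{G(1)}N(1)=\sigma_x\sigma_y\int_0^\tau J_x\,dA+g\sigma_x^2\sigma_{\beta,lr}\int_0^\tau J_x\,dB_2 .
\]
For the denominator, $\hat\sigma_T^2=\|z(\beta)\|^2-T^{-1}b^2G_T$. By Lemma \ref{lem:parts}, replacing $\varepsilon_{y,t}^2$, $\varepsilon_{y,t}s_{\beta,t}$ and $s_{\beta,t}^2$ by their means changes $\|z(\beta)\|^2$ by $O_p(T^{-1/2})$. Since $\sigma_{y\beta}\to0$, we obtain $\hat\sigma_T^2\Rightarrow\sigma_y^2+g^2G(1)$. The CMT applied to \eqref{lm} now gives $\mathrm{LM}_T\Rightarrow L_2$.
\end{proof}

\section*{Appendix B: Necessity of the Correction}
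\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $\varepsilon_{x,t}$ and $\varepsilon_{y,t}$ be independent i.i.d.\ standard normal sequences, and let
\[
s_{\beta,t}=(\varepsilon_{x,t-1}-\theta\varepsilon_{x,t})/\sqrt{1+\theta^2},\qquad0<\theta<1 .
\]
All the hypotheses hold with $m=0$ and the natural filtration. We have $W_{\beta,lr}=W_x$, $\sigma_{\beta,lr}=(1-\theta)/\sqrt{1+\theta^2}$ and $\Lambda_{x\beta}=1/\sqrt{1+\theta^2}$.

Suppose that $\mathrm{LM}_T\Rightarrow L_1$ for every $(\theta,g,c_x)$. By Theorem \ref{thm}(ii), $L_1$ and $L_2$ then always have the same law, and so do their limits in probability along any sequence of parameters. Put $I(\tau)\coloneqq\int_0^\tau J_x$ and $G(\tau)\coloneqq\int_0^\tau J_x^2$. As $g\to\infty$ and $\theta\to1$, $L_k$ converges almost surely to
\begin{equation}
\frac1{2G(1)^2}\int_0^1\Bigl(kI(\tau)-2I(1)\frac{G(\tau)}{G(1)}\Bigr)^2d\tau. \label{limit}
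\end{equation}
Now take $c_x=-c$ with $c\to\infty$. The equation for $J_x$ and It\^o's formula give
\[
cI(\tau)=W_x(\tau)-J_x(\tau),\qquad 2cG(\tau)=\tau-J_x(\tau)^2+2\int_0^\tau J_x\,dW_x .
\]
Since $J_x(\tau)$ is centered Gaussian with variance at most $1/(2c)$, these tend to $W_x(\tau)$ and $\tau$ in mean square, uniformly in $\tau$. Thus \eqref{limit} converges in probability to $2\int_0^1\bigl(kW_x(\tau)-2\tau W_x(1)\bigr)^2d\tau$. This variable has mean $k^2-8k/3+8/3$, which is $1$ for $k=1$ and $4/3$ for $k=2$. The two laws differ, a contradiction.
\end{proof}

\end{document}
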